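\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Higher-order stochastic dominance under independent noise:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ have finite $n$th moments and equal moments of all lower orders, and suppose that $(-1)^{n-1}\E[X^n]>(-1)^{n-1}\E[Y^n]$. Guan, Zou and Hu showed that there is an independent $Z$ such that $X+Z$ strictly dominates $Y+Z$ in the $n$th order. Their proof invokes the convolution theorem of Ruzsa and Sz\'ekely. We give a short, self-contained proof, in which the density of $Z$ is one explicit geometric series and is verified by the triangle inequality. Dominance is understood through the iterated integrals of the difference of the two distribution functions. We show that for $n\ge2$ the theorem needs this reading, because $Z$ cannot always have a finite moment of order $n-1$. Our $Z$ has that moment when $X$ and $Y$ have finite moments of order $2n-1$.

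\medskip
\noindent\textbf{MSC2000 subject classification}: 60E15, 91B06, 91B30

\noindent\textbf{Keywords}: Stochastic dominance; Background risk; Convolution quotient; Laplace distribution
\end{abstract}

\section{Introduction}

Stochastic dominance ranks two risks when a whole class of decision makers agrees on the ranking; see \citet{MS02} and \citet{SS07} for the general theory. Dominance of order $n$ ($n$-SD) compares the $n$th integrated distribution functions, and it constrains the moments. Suppose that $X$ and $Y$ have finite $n$th moments and that
\begin{equation}\label{eq-equal}
  \E[X^k]=\E[Y^k],\quad k=0,\dots,n-1.
\end{equation}
By \citet{Fish80} and \citet{Obr84}, if $X$ strictly dominates $Y$ in $n$-SD, then
\begin{equation}\label{eq-strict}
  (-1)^{n-1}\E[X^n]>(-1)^{n-1}\E[Y^n].
\end{equation}

The converse fails, but it becomes true after a suitable background risk is added. \citet{Tar18} gave examples in which independent noise creates dominance. For $n=1,2$, \citet{PST20} proved that \eqref{eq-equal} and \eqref{eq-strict} always yield an independent $Z$ such that $X+Z$ strictly dominates $Y+Z$. The main result of \citet[Theorem 4.2]{GZH26} extends this to every $n$, and it is the subject of the present note.

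The proof of \citet{GZH26} has two steps. The first shows that the difference $g$ of the $n$th integrated distribution functions is integrable and has positive integral. The second, which carries the difficulty, is a citation: such a function becomes nonnegative after convolution with some probability measure. This fact is due to \citet{RS83,RS88}, and \citet{Mat99,Mat04} refined it to keep track of moments. Following Ruzsa and Sz\'ekely, \citet{PST20} construct their noise as a Gaussian variable plus a geometric sum. In the form known to us, which we describe from memory, the argument behind this construction runs as follows. One smooths $g$, normalized to have integral one, by a wide kernel and proves that the result is close to the kernel in total variation. One then finds a second kernel that is dominated by a multiple of its convolution with the first. Finally, one sums the convolution powers of the absolute smoothing error.

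An easier argument is available for light tails. When $n=1$, a wide Laplace variable alone can serve as $Z$. See \citet{PST20} and \citet{MPST24} for bounded risks, and \citet[Lemma 3.1]{FMT26} for risks with a finite exponential moment. The proof of that lemma bounds the ratio $e^{-\ep|x-t|}/e^{-\ep|x|}$ from above by $e^{\ep|t|}$, which is where exponential moments are needed.

We borrow the geometric series from the first approach and the Laplace kernel from the second. The simplification comes from treating the two signs of $g$ separately. The positive part needs only the \emph{lower} bound $e^{-\ep|t|}$ on the ratio above, and this costs no moments. The negative part is cancelled exactly by a geometric series in its own convolution powers. Thus there is no preliminary smoothing, no total variation estimate and no second kernel. We obtain the following.

\begin{itemize}
\item[1.] A short proof of the theorem of \citet{GZH26}, for every $n\ge1$ and under its original hypotheses (Theorem \ref{th-main}). Apart from Fubini's theorem and monotone convergence, nothing is quoted. The noise is explicit, and the dominance inequality is strict at every point.

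\item[2.] An account of the moments of the noise. For $r>0$, our $Z$ has a finite $r$th moment if $X$ and $Y$ have finite moments of order $n+r$, and this order cannot be lowered in general (Propositions \ref{pr-moments} and \ref{pr-sharp}). In particular, for $n\ge2$ the $n$th integrated distribution functions of $X+Z$ and $Y+Z$ may be forced to be infinite. The theorem must therefore be read with the difference taken before integrating (Definition \ref{def-sd}).
\end{itemize}

Section \ref{sect-2} defines $n$-SD and computes the integral of $g$. Section \ref{sect-3} constructs the noise and proves the theorem. Section \ref{sect-4}, which the proof does not use, concerns moments. The results of \citet{GZH26} on inverse stochastic dominance are not considered here.

\section{Preliminaries}\label{sect-2}

\subsection{The $n$-SD}

We write $L^r$ for the random variables with a finite absolute moment of order $r$, and $a_\pm=\max\{\pm a,0\}$. Convolution is denoted by $*$. The probability space is enlarged, if necessary, to carry independent noise.

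For a random variable $U$ with distribution function $F_U$, put $F_U^{[1]}=F_U$ and $F_U^{[k+1]}(x)=\int_{-\infty}^xF_U^{[k]}(t)\dd t$. By Fubini's theorem,
\begin{equation}\label{eq-F}
  F_U^{[n]}(x)=\frac{1}{(n-1)!}\,\E\big[(x-U)^{n-1}\id_{\{U\le x\}}\big],
\end{equation}
which is finite for $U\in L^{n-1}$. For $U,V\in L^{n-1}$, the usual definition of $U\ge_nV$ is $F_V^{[n]}-F_U^{[n]}\ge0$ on $\R$. The theorem to be proved places no moment condition on $Z$, so for $U=X+Z$ and $V=Y+Z$ this expression may be $\infty-\infty$. We therefore subtract first.

\begin{definition}\label{def-sd}
Put $\Delta^{[1]}_{U,V}=F_V-F_U$ and $\Delta^{[k+1]}_{U,V}(x)=\int_{-\infty}^x\Delta^{[k]}_{U,V}(t)\dd t$. We write $U\ge_nV$ if the integrals that define $\Delta^{[n]}_{U,V}$ converge absolutely and $\Delta^{[n]}_{U,V}\ge0$ on $\R$. We write $U>_nV$ if, in addition, $\Delta^{[n]}_{U,V}$ is positive at some point.
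\end{definition}

Whenever $F_U^{[n]}$ and $F_V^{[n]}$ are finite, $\Delta^{[n]}_{U,V}=F_V^{[n]}-F_U^{[n]}$, and this is the usual definition. It is also the sense in which the argument of \citet{GZH26} proves their theorem: the function that they show to be nonnegative and nonzero is the right-hand side of \eqref{eq-conv} below.

\subsection{The difference of the integrated distribution functions}

The following lemma is the first step of \citet{GZH26}. We obtain both the integrability and the value of the integral from one formula, using the standard kernel of Taylor's remainder.

\begin{lemma}\label{le-g}
Let $n\ge1$, let $X,Y\in L^n$ satisfy \eqref{eq-equal}, and put $g=F_Y^{[n]}-F_X^{[n]}$. Then $g$ is integrable, and
\begin{equation}\label{eq-mass}
  \int_\R g(t)\dd t=\frac{(-1)^{n-1}}{n!}\big(\E[X^n]-\E[Y^n]\big).
\end{equation}
For every $Z$ independent of $(X,Y)$, the integrals that define $\Delta^{[n]}_{X+Z,Y+Z}$ converge absolutely, and
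\begin{equation}\label{eq-conv}
  \Delta^{[n]}_{X+Z,Y+Z}(x)=\E[g(x-Z)],\quad x\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
  K(u,t)=\frac{(t-u)^{n-1}}{(n-1)!}\big(\id_{\{u\le t\}}-\id_{\{0\le t\}}\big).
\]
The subtracted term is a polynomial in $u$ of degree less than $n$. Hence \eqref{eq-equal} and \eqref{eq-F} give
\begin{equation}\label{eq-K}
  g(t)=\E[K(Y,t)]-\E[K(X,t)].
\end{equation}
The function $K(u,\cdot)$ vanishes outside the interval between $0$ and $u$, does not change sign, and has integral $(-u)^n/n!$. By Fubini's theorem, $g$ is integrable and \eqref{eq-mass} holds.

For the same reason, $g_k=F_Y^{[k]}-F_X^{[k]}$ is integrable for each $k\le n$. The identity $\Delta^{[k]}_{X+Z,Y+Z}(x)=\E[g_k(x-Z)]$ holds for $k=1$ by independence. Since $g_{k+1}(x)=\int_{-\infty}^xg_k(t)\dd t$, Fubini's theorem carries it from $k$ to $k+1$, with absolute convergence, for each $k<n$.
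\end{proof}

\section{The $n$-SD under independent noise}\label{sect-3}

The next lemma is the theorem of \citet{RS83} on the real line, with a strict inequality. Its proof is the point of this note.

\begin{lemma}\label{le-noise}
If $g:\R\to\R$ is integrable and $\int_\R g>0$, then there is a bounded probability density $f$ such that $(g*f)(x)>0$ for every $x\in\R$.
\end{lemma}

\begin{proof}
Since $\int g_+>\int g_-$, monotone convergence gives an $\ep>0$ such that
\[
  c:=\int_\R e^{-\ep|t|}g_+(t)\dd t\;>\;\int_\R g_-(t)\dd t=:b.
\]
Put $\phi(x)=e^{-\ep|x|}$ and
\begin{equation}\label{eq-h}
  h=\phi+\frac{g_-*\phi}{c}+\frac{g_-*g_-*\phi}{c^2}+\cdots.
\end{equation}
As $b/c<1$, the series converges uniformly and in $L^1(\R)$. Shifting it by one term gives
\begin{equation}\label{eq-minus}
  g_-*h=c\,h-c\,\phi.
\end{equation}
By the triangle inequality, $\phi(x-t)\ge e^{-\ep|t|}\phi(x)$ for all $x$ and $t$. This property is preserved by convolution with nonnegative functions and by summation, so $h(x-t)\ge e^{-\ep|t|}h(x)$. Multiplying by $g_+(t)$ and integrating over $t$ gives
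\begin{equation}\label{eq-plus}
  g_+*h\ge c\,h.
\end{equation}
Subtracting \eqref{eq-minus} from \eqref{eq-plus}, we get $g*h\ge c\,\phi>0$. Take $f=h/\int h$.
\end{proof}

\begin{theorem}[{\citealp[Theorem 4.2]{GZH26}}]\label{th-main}
Let $n\ge1$, and let $X,Y\in L^n$ satisfy \eqref{eq-equal} and \eqref{eq-strict}. Then some random variable $Z$, independent of $(X,Y)$, satisfies $X+Z>_nY+Z$ in the sense of Definition \ref{def-sd}. In fact, $Z$ can be chosen so that $\Delta^{[n]}_{X+Z,Y+Z}(x)>0$ for every $x\in\R$.
\end{theorem}

\begin{proof}
By Lemma \ref{le-g} and \eqref{eq-strict}, the function $g=F_Y^{[n]}-F_X^{[n]}$ is integrable and has positive integral. Let $Z$ be independent of $(X,Y)$, with the density $f$ of Lemma \ref{le-noise}. Then \eqref{eq-conv} gives $\Delta^{[n]}_{X+Z,Y+Z}=g*f>0$.
\end{proof}

By \eqref{eq-F} and independence, $F^{[n]}_{Y+Z}=F^{[n]}_{X+Z}+g*f$ as functions with values in $[0,\infty]$. So the inequality $F^{[n]}_{X+Z}\le F^{[n]}_{Y+Z}$ also holds everywhere, and it is strict wherever either side is finite. The cases $n=1,2$ of Theorem \ref{th-main} are the existence results of \citet{PST20}, with dominance written in integrated form.

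\section{Moments of the noise}\label{sect-4}

Put $q=b/c$. After normalization, \eqref{eq-h} says that $Z$ has the distribution of
\begin{equation}\label{eq-Z}
  W_0+W_1+\cdots+W_N,
\end{equation}
where $N,W_0,W_1,\dots$ are independent, $\P(N=k)=(1-q)q^k$ for $k\ge0$, $W_0$ has the Laplace density $\ep\phi/2$, and each $W_i$ with $i\ge1$ has density $g_-/b$. If $b=0$, the sum is just $W_0$.

\begin{proposition}\label{pr-moments}
Under the hypotheses of Theorem \ref{th-main}, let $r>0$ and suppose that $X,Y\in L^{n+r}$. Then the noise \eqref{eq-Z} belongs to $L^r$.
\end{proposition}

\begin{proof}
We may assume that $b>0$. Since $|t|\le|u|$ wherever $K(u,t)\ne0$, \eqref{eq-K} gives
\[
  \int_\R|t|^r|g(t)|\dd t\le\frac{\E|X|^{n+r}+\E|Y|^{n+r}}{n!}<\infty.
\]
Hence $W_1\in L^r$, and
\[
  \E|Z|^r\le\sum_{k=0}^\infty(1-q)q^k(k+1)^r\big(\E|W_0|^r+k\,\E|W_1|^r\big)<\infty.\qedhere
\]
\end{proof}

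Taking $r=n-1$ when $n\ge2$, we obtain a version of the theorem that stays within the usual domain of $n$-SD.

\begin{corollary}\label{co-usual}
If $X,Y\in L^{2n-1}$ satisfy \eqref{eq-equal} and \eqref{eq-strict}, then some $Z\in L^{n-1}$, independent of $(X,Y)$, satisfies $F^{[n]}_{X+Z}(x)<F^{[n]}_{Y+Z}(x)<\infty$ for every $x\in\R$.
\end{corollary}

For $n=1$, \citet[Section 3]{FMT26} remark that integrable risks need not admit an integrable noise. The next proposition shows that a loss of $n$ moments is unavoidable in general, whatever construction is used.

\begin{proposition}\label{pr-sharp}
Let $n\ge1$ and $r>0$, and let $X\in L^n$ satisfy $\E[X_-^{n+r}]=\infty$.
\begin{itemize}
\item[{\rm(i)}] Some $Y$ with finitely many values satisfies \eqref{eq-equal} and \eqref{eq-strict}.
\item[{\rm(ii)}] For any such $Y$, if $Z$ is independent of $(X,Y)$ and $X+Z\ge_nY+Z$, then $\E[Z_-^r]=\infty$.
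\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $C$ be the convex hull of $\{(u,\dots,u^n):u\in\R\}$, and put $m=(\E[X],\dots,\E[X^n])$. Suppose that $m$ is not an interior point of $C$. Then some nonzero linear functional $\ell$ satisfies $\ell\ge\ell(m)$ on $C$. The polynomial $p(u)=\ell(u,\dots,u^n)-\ell(m)$ is nonconstant and nonnegative, and $\E[p(X)]=0$. Thus $X$ is concentrated on the finitely many zeros of $p$, which contradicts $\E[X_-^{n+r}]=\infty$. Hence $m+(0,\dots,0,(-1)^n\delta)\in C$ for small $\delta>0$. This point is the moment vector of a finitely supported distribution, which we take as the law of $Y$.

(ii) Choose $M>0$ with $Y>-M$. On $(-\infty,-M]$ we have $g_+=0$ and $g_-=F_X^{[n]}$. By \eqref{eq-conv}, dominance means that $\E[g_-(x-Z)]\le\E[g_+(x-Z)]$ for all $x$. Multiplying by $x_-^r$ and integrating over $x$ gives
\begin{equation}\label{eq-tail}
  \E\int_\R(t+Z)_-^r\,g_-(t)\dd t
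  \le\E\int_\R(t+Z)_-^r\,g_+(t)\dd t
  \le\E\big[(Z-M)_-^r\big]\int_\R g_+(t)\dd t.
\end{equation}
On the other hand, \eqref{eq-F} and the beta integral give
\[
  \int_{-\infty}^0|t|^rF_X^{[n]}(t)\dd t=\frac{\Gamma(r+1)}{\Gamma(n+r+1)}\,\E[X_-^{n+r}]=\infty.
\]
The function $F_X^{[n]}$ is locally bounded, and $(t+z)_-\ge|t|/2$ for $t\le-2|z|$. Therefore $\int_\R(t+z)_-^r\,g_-(t)\dd t=\infty$ for every $z\in\R$. The left-hand side of \eqref{eq-tail} is thus infinite, which forces $\E[Z_-^r]=\infty$.
\end{proof}

Let $n\ge2$ and $r=n-1$. For the pairs in Proposition \ref{pr-sharp}, every $Z$ that produces dominance makes both $F^{[n]}_{X+Z}$ and $F^{[n]}_{Y+Z}$ identically infinite. So Theorem \ref{th-main} would be false if $X+Z$ and $Y+Z$ were required to lie in $L^{n-1}$, and the exponent $2n-1$ in Corollary \ref{co-usual} cannot be lowered.

\begin{example}
Let $\P(X<-t)=t^{-3}$ for $t\ge1$, and let $Y$ equal $-5/2$ or $-1/2$ with probability $1/2$ each. Then $\E[X]=\E[Y]=-3/2$ and $\E[X^2]=3<13/4=\E[Y^2]$. By Theorem \ref{th-main}, some independent $Z$ satisfies $X+Z>_2Y+Z$. Since $\E[X_-^3]=\infty$, no such $Z$ is integrable.
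\end{example}

\end{document}
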